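# Dice Is Blind, Jaccard Is Nearsighted: Recovering a Law from Its Set Similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jaccard kernel on subsets of $s$ labels is strictly positive definite, so the expected intersection-over-union scores of all reports determine the outcome law. Expected Dice scores do not. We ask how stable this determination is. The smallest eigenvalue of the $2^s\times2^s$ Jaccard matrix is the reciprocal norm of an explicit $s\times s$ weighted Pascal matrix, and

$$\lambda_{\min}(J)\sim\tfrac45\big(\sqrt5+\sqrt7\big)\sqrt{\pi s}\;5^{-s}.$$

We then find the score precision required by three recovery problems. Recovery in total variation requires precision $\Theta(\sqrt s\,9^{-s})$, and we identify the leading constant. Recovering each outcome probability to within $\epsilon$ requires precision $\exp(-\Theta(\sqrt{s\log(1/\epsilon)}))$. If the true law is a panel of $k$ annotations, recovery in Wasserstein distance is stable uniformly in $s$, against arbitrary competing laws, with optimal Hölder exponent $1/(1+\lfloor\log_2k\rfloor)$. All three results also hold for the generalized energy distance used in probabilistic segmentation. A connection with the voter model gives a product formula for $\det J$ and explains the factorial law behind the known calibration lower bound.

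## 1 Introduction

The Jaccard index $|A\cap B|/|A\cup B|$, or intersection over union (IoU), is an increasing function of the Dice score $2|A\cap B|/(|A|+|B|)$. After averaging over a random outcome $A$, the two scores retain different information. Suppose one pair of annotators marks $\{1,2\}$ and $\{3,4\}$, while another marks $\{1,3\}$ and $\{2,4\}$. Every report has the same mean Dice score against both pairs.

This cannot happen for Jaccard, because its score matrix $J$ is strictly positive definite (Bouchard et al., 2013). Dewasurendra (2026) and Zhang (2026) use that fact to prove that calibrated convex surrogates for Jaccard loss have exponential dimension. These results are qualitative on the question of identification. They do not say whether the scores reveal the law at any usable precision.

The question also arises in evaluation. Probabilistic segmentation models are commonly compared with a panel of annotators through the squared generalized energy distance (Kohl et al., 2018), which equals $(p-q)^\top J(p-q)$. What does a small value certify?

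We give sharp answers for three notions of recovery. Let $\delta$ be the largest difference between the expected Jaccard scores of a report under $p$ and under $q$.

| Separation between $p$ and $q$ | Smallest possible $\delta$ |
|---|---|
| Disjoint supports | $(1+o(1))\frac{16}{3}\sqrt{2\pi s}\;9^{-s}$ |
| Some outcome probability differs by at least $\epsilon$ | $\exp\big(-\Theta(\sqrt{s\log(1/\epsilon)})\big)$ |
| Wasserstein distance at least $\epsilon$, where $p$ has at most $k$ atoms and $s$ is unrestricted | $\Theta_k\big(\epsilon^{1+\lfloor\log_2k\rfloor}\big)$ |

Thus the whole law costs $\Theta(s)$ digits of score precision, while individual probabilities at fixed accuracy cost $\Theta(\sqrt s)$ digits. With a fixed panel, image resolution drops out. For four annotators, the squared energy distance controls the cube of the Wasserstein error and no lower power.

The first row comes from an exact spectral reduction. Min-wise hashing turns $J$ into a Laplacian on the Boolean lattice. An averaged Möbius inversion then bounds the inverse by a form with nonnegative coefficients, with equality on the vectors that matter. The second row reduces to polynomial approximation. The third rests on a halving argument: a measure on a Boolean cube with fewer than $2^m$ atoms is stably determined by its marginals of order $m$. We apply it at every size scale of the panel's Venn diagram.

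## 2 Setting and Discrepancies

Let $\mathcal Y=2^{[s]}$ and use the convention $J(\varnothing,\varnothing)=1$. Then $J=1\oplus K$, where $K\succ0$ is indexed by nonempty sets. For laws $p,q$ on $\mathcal Y$, put $c=p-q$ and

$$\delta(p,q)=\max_B|(Jc)_B|,\qquad \mathcal E(p,q)=c^\top Jc.$$

Cauchy–Schwarz, the unit diagonal of $J$, and Hölder's inequality give

$$\delta^2\le\mathcal E\le\|c\|_1\,\delta\le2\delta.\tag{1}$$

A permutation of $[s]$ divides $\mathcal Y$ into $s+1$ cells. Nonempty sets are grouped by their first label, and $\varnothing$ forms its own cell. Under a uniform permutation, $J(A,B)$ is the probability that $A$ and $B$ share a cell (Broder, 1997). Hence

$$c^\top Jc=\mathbb E\sum_{\text{cells }H}\Big(\sum_{A\in H}c_A\Big)^2,\tag{2}$$

and $1-J$ is a metric of diameter one. Write $W(p,q)$ for its Wasserstein distance. By Kantorovich duality, $W(p,q)$ is the maximum of $\langle f,c\rangle$ over 1-Lipschitz functions $f:\mathcal Y\to[0,1]$. For two equally large samples, $1-W$ is the Hungarian-matched IoU of Kohl et al. (2019).

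We use two further published results. First, the Johnson graph joins two $r$-subsets of $[s]$ when they share $r-1$ labels. Its eigenvalues and multiplicities are

$$r(s-r)-j(s+1-j),\qquad d_j=\binom sj-\binom s{j-1},\tag{3}$$

for $0\le j\le\min(r,s-r)$. The case $j=0$ corresponds to constants (Brouwer et al., 1989, Section 9.1).

Second, let $\deg(n,\eta)$ be the least degree of a real polynomial $T$ with $|T(0)-1|\le\eta$ and $|T(t)|\le\eta$ for $t=1,\dots,n$. By symmetrization this is the approximate degree of OR, and

$$\deg(n,\eta)=\Theta\big(\sqrt{n\log(1/\eta)}\big)\qquad(2^{-n}\le\eta\le1/3)\tag{4}$$

(Buhrman et al., 1999; de Wolf, 2008). Interpolation gives $\deg(n,\eta)\le n$ for every $\eta$.

A function on sets is called *radial* if it depends only on cardinality.

## 3 Exact Linear Algebra

For a vector $c$ indexed by nonempty sets, define $g(Q)=\sum_{\varnothing\ne A\subseteq Q}c_A$. We write $g=Zc$. The matrix $Z$ is unitriangular, and $g(\varnothing)=0$.

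**Lemma 1 (Lattice form).** *For every such $c$,*

$$c^\top Kc=\sum_{Q\ne\varnothing}\sum_{i\in Q}\frac{\big(g(Q)-g(Q\setminus\{i\})\big)^2}{|Q|\binom s{|Q|}}.\tag{5}$$

*Thus $K=Z^\top\Delta Z$, where $\Delta$ is the Laplacian of the Boolean lattice with these edge weights, with the row and column of $\varnothing$ deleted. For radial $g$, the right side of (5) is $\sum_{r=1}^s(g_r-g_{r-1})^2$.*

*Proof.* Let $r=|Q|$. The labels following $i$ are exactly those of $Q\setminus\{i\}$ with probability $(r-1)!(s-r)!/s!=1/\big(r\binom sr\big)$. On that event the cell of $i$ is $\{A:i\in A\subseteq Q\}$, which has mass $g(Q)-g(Q\setminus\{i\})$. Apply (2). The radial formula follows because $r\binom sr$ edges join layers $r-1$ and $r$. □

For a function $f$ on nonempty sets, define the quadratic form

$$N(f)=\sum_{Q\ne\varnothing}|Q|^2\binom s{|Q|}\Big(\sum_{A\supseteq Q}\frac{f(A)}{|A|}\Big)^2.$$

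**Lemma 2 (Pascal majorant).** *Every $f$ satisfies $f^\top K^{-1}f\le N(|f|)$. If $f(A)=(-1)^{|A|}f_{|A|}$ with all $f_a\ge0$, then*

$$f^\top K^{-1}f=N(|f|)=\sum_{a,b=1}^s\binom sa\binom sb\binom{a+b-2}{a-1}f_af_b.\tag{6}$$

*Proof.* Put $z(Q,i)=\sum_{A:\,i\in A\subseteq Q}c_A$. For each $i\in A$, Möbius inversion gives $c_A=\sum_{Q:\,i\in Q\subseteq A}(-1)^{|A\setminus Q|}z(Q,i)$. Averaging over $i\in A$ yields

$$\langle f,c\rangle=\sum_Q\sum_{i\in Q}z(Q,i)\,y_Q,\qquad y_Q=\sum_{A\supseteq Q}(-1)^{|A\setminus Q|}\frac{f(A)}{|A|}.$$

By (5) and Cauchy–Schwarz,

$$\langle f,c\rangle^2\le(c^\top Kc)\sum_Q|Q|^2\binom s{|Q|}y_Q^2\le(c^\top Kc)\,N(|f|).\tag{7}$$

The first claim follows from $f^\top K^{-1}f=\max_{c\ne0}\langle f,c\rangle^2/c^\top Kc$.

Now let $f$ have the stated form. All terms of $y_Q$ have the same sign, so the second inequality in (7) is an equality. The first is an equality when $z(Q,i)=|Q|\binom s{|Q|}y_Q$, a function of $|Q|$ alone. Some radial $c$ realizes this choice, because the system $z_r=\sum_{a\le r}\binom{r-1}{a-1}c_a$ is unitriangular. Finally, for $|Q|=r$,

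$$r\binom sr|y_Q|=r\binom sr\sum_a\binom{s-r}{a-r}\frac{f_a}a=\sum_a\binom sa\binom{a-1}{r-1}f_a.$$

Square, sum over $r$, and apply Vandermonde's identity to obtain (6). □

**Theorem 3 (Smallest eigenvalue).** *Let $P_s$ be the $s\times s$ matrix with entries*

$$P_s(a,b)=\sqrt{\binom sa\binom sb}\binom{a+b-2}{a-1}.$$

*Then $\lambda_{\min}(J)=1/\lambda_{\max}(P_s)$ for every $s\ge1$. As $s\to\infty$,*

$$\lambda_{\min}(J)\sim\tfrac45\big(\sqrt5+\sqrt7\big)\sqrt{\pi s}\;5^{-s}.\tag{8}$$

*Proof.* Since $K$ has unit diagonal, $\lambda_{\min}(J)=\lambda_{\min}(K)$. By Lemma 2, $\lambda_{\max}(K^{-1})$ is at most the top eigenvalue of $N$. The matrix of $N$ is entrywise nonnegative, so it has a nonnegative top eigenvector. It also commutes with label permutations, so averaging makes that eigenvector radial. After attaching the signs $(-1)^{|A|}$, equation (6) shows that the bound is attained. In the orthonormal radial coordinates $\binom sa^{1/2}f_a$, the form (6) has matrix $P_s$. Appendix A evaluates its norm asymptotically. □

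For $s=2$, this gives $\lambda_{\min}(J)=1/(2+\sqrt2)$. The same lemma determines the stability of the whole law. Define

$$\Gamma_s=\sum_{a,b=1}^s\binom sa\binom sb\binom{a+b-2}{a-1},$$

and let $\Gamma'_s$ be the same sum restricted to $a,b\ge2$. Appendix A shows that

$$\Gamma_s\sim\Gamma_s'\sim\frac{3\cdot9^s}{8\sqrt{2\pi s}}.\tag{9}$$

**Theorem 4 (Total variation).** *All laws satisfy*

$$\|p-q\|_1^2\le(\Gamma_s+1)\,\mathcal E(p,q),\qquad\|p-q\|_1\le(\Gamma_s+1)\,\delta(p,q).$$

*For $s\ge2$, there are laws with disjoint supports for which $\mathcal E\le4/\Gamma_s'$ and $\delta\le2/\Gamma_s'$. Both constants are therefore asymptotically optimal.*

*Proof.* Let $\sigma\in\{\pm1\}^{\mathcal Y}$ be a sign vector of $c=p-q$. Lemma 2 gives $\sigma^\top J^{-1}\sigma\le1+N(\mathbf 1)=1+\Gamma_s$. Cauchy–Schwarz proves the first inequality, and (1) then proves the second.

For sharpness, let $f(A)=(-1)^{|A|}$ when $|A|\ge2$, and let $f$ vanish on singletons. Put $v=K^{-1}f$. Every nonempty $A$ satisfies $\sum_iJ(A,\{i\})=1$, so $\sum_Av_A=\sum_if(\{i\})=0$. By (6),

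$$\|v\|_1\ge\langle f,v\rangle=v^\top Kv=\Gamma_s',\qquad\|Kv\|_\infty=1.$$

Take $p$ and $q$ to be the positive and negative parts of $2v/\|v\|_1$. □

## 4 A Voter Model

The lattice form has a probabilistic interpretation. In the voter model on $[s]$, each voter copies each other voter at rate one. If $Q$ is the set holding a given color and $r=|Q|$, the generator is

$$Gf(Q)=r\sum_{i\notin Q}\big(f(Q\cup\{i\})-f(Q)\big)+(s-r)\sum_{i\in Q}\big(f(Q\setminus\{i\})-f(Q)\big).$$

Comparing with the edge weights in (5), we obtain, whenever $f(\varnothing)=0$,

$$\Delta f(Q)=\frac{-Gf(Q)}{r(s-r)\binom sr}\qquad(0<r<s).\tag{10}$$

**Theorem 5 (Determinant).** *With $d_j$ as in (3),*

$$\det J=\prod_{r=1}^s\binom sr^{-\binom sr}\;\prod_{j=1}^{\lfloor s/2\rfloor}\prod_{r=j}^{s-j}\left(\frac{r(r-1)+j(s+1-j)}{r(s-r)}\right)^{d_j}.\tag{11}$$

*Proof.* Lemma 1 gives $\det J=\det\Delta$. Since $\Delta$ commutes with label permutations, it preserves the radial functions and the space $\mathcal V$ of functions with zero sum on every layer. The form $\sum_r(g_r-g_{r-1})^2$ has determinant one in the coordinates $g_1,\dots,g_s$. After orthonormalization, the radial part therefore contributes $\prod_r\binom sr^{-1}$.

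Functions in $\mathcal V$ vanish at $\varnothing$ and $[s]$, so (10) factors $\Delta$ on $\mathcal V$. The diagonal factor contributes $\big(r(s-r)\binom sr\big)^{-1}$ with multiplicity $\binom sr-1=\sum_{j=1}^{\min(r,s-r)}d_j$.

For the other factor, let $\chi_A(Q)=\mathbf 1\{A\subseteq Q\}$ and $|A|=r$. When a voter $i\in A$ copies voter $l$, the function $\chi_A$ becomes $\chi_{(A\setminus\{i\})\cup\{l\}}$. Hence

$$-G\chi_A=r(s-1)\chi_A-\sum_{A'\sim A}\chi_{A'}-(r-1)\sum_{i\in A}\chi_{A\setminus\{i\}},$$

where $\sim$ is Johnson adjacency. This is block triangular by cardinality. The space $\mathcal V$ consists of the combinations of the $\chi_A$ whose coefficients sum to zero on each layer. By (3), the eigenvalues of $-G$ on $\mathcal V$ are $r(r-1)+j(s+1-j)$, with multiplicity $d_j$, for $1\le j\le\min(r,s-r)$. Multiplying the contributions proves (11). □

The determinants for $s=1,2,3$ are $1$, $1/2$, and $25/1296$.

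The calibration lower bounds of Dewasurendra (2026) and Zhang (2026) use the law proportional to $1/(|A|-1)!$ on sets containing label 1. They show by a binomial identity that it ties all reports containing that label. Equation (10) identifies where this law comes from.

**Corollary 6 (The factorial law).** *Start each voter $i$ with opinion $i$. The set of opinions that voter 1 ever holds has the factorial law.*

*Proof.* Let $p$ be the law of this set and $g=Zp$. Color the opinions in $Q$ black. Then $g(Q)$ is the probability that voter 1 is always black. Conditioning on the first transition gives $Gg(Q)=0$ whenever $1\in Q\ne[s]$. For every $B\ni1$, Lemma 1 and (10) give

$$(Kp)_B=\sum_{Q\supseteq B}\Delta g(Q)=\Delta g([s]).$$

Thus $p$ ties all these reports. The principal submatrix of $K$ on sets containing 1 is invertible, so only one law supported on those sets can do so. □

## 5 Recovering a Single Probability

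Individual probabilities are much easier to recover than the law in total variation.

**Theorem 7 (Square-root precision).** *Let $\delta_s(\epsilon)$ be the minimum of $\delta(p,q)$ subject to $\max_A|p(A)-q(A)|\ge\epsilon$. For all sufficiently large $s$ and all $2^{-s}\le\epsilon\le1/2$,*

$$\log\frac1{\delta_s(\epsilon)}=\Theta\big(\sqrt{s\log(1/\epsilon)}\big),$$

*with absolute constants. The same holds with $\mathcal E$ in place of $\delta$.*

*Proof.* By (1), it suffices to treat $\mathcal E$.

*Stability.* Suppose $|c_{A_0}|\ge\epsilon$. Let $T$ attain $d=\deg(s,\epsilon/4)\le s$, and put $\phi(A)=T(|A\triangle A_0|)$. Since $\|c\|_1\le2$, we have $|\langle\phi,c\rangle|\ge\epsilon/2$. Expand

$$\phi(A)=\sum_{|P|\le d}\alpha_P\,\mathbf 1\{A\cap P=\varnothing\}.$$

For $|P|=r$, the coefficient $\alpha_P$ is, up to sign, an $r$th finite difference of $T$ at consecutive integers in $[0,s]$. Thus $|\alpha_P|\le\max_{[0,s]}|T^{(r)}|$.

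Interpolate $T$ at $0,h,\dots,dh$, where $h=\lfloor s/d\rfloor\ge s/(2d)$. Its values there have modulus at most 2. For complex $|z|\le2s$,

$$|T(z)|\le2\sum_{i=0}^d\frac{(3s)^d}{h^d\,i!\,(d-i)!}\le2(12e)^d.$$

Cauchy's estimate on circles of radius $s$ now gives $\binom sr|\alpha_P|\le2(12e)^d$.

Let $P$ consist of the first $r$ labels of a uniform permutation. The family $\{A:A\cap P=\varnothing\}$ is a union of at most $s+1$ cells. By (2), its expected absolute $c$-mass is at most $\sqrt{(s+1)\mathcal E}$. Summing over $r$ yields

$$\epsilon/2\le2(12e)^d(s+1)^{3/2}\sqrt{\mathcal E}.$$

Each of $d$, $\log s$, and $\log(1/\epsilon)$ is $O(\sqrt{s\log(1/\epsilon)})$, which proves the required lower bound on $\mathcal E$.

*Sharpness.* Put $n=\lfloor s/2\rfloor$, $\eta=\max(\epsilon/2,2^{-n})$, and $d=\deg(n,\eta)$. By (4), $d=\Omega(\sqrt{s\log(1/\epsilon)})$. Linear programming duality supplies $\mu_0,\dots,\mu_n$ with $\|\mu\|_1=2$ and $\mu_0\ge2\eta\ge\epsilon$ that annihilate all polynomials of degree below $d$. In particular, they sum to zero.

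Spread $\mu_t$ uniformly over the sets of size $s-t$, and let $p,q$ be the positive and negative parts. Then $p([s])-q([s])\ge\epsilon$. For $|Q|=s-r$,

$$g(Q)=\sum_{t=0}^n\mu_t\binom tr\Big/\binom sr.$$

This vanishes for $r<d$. It always has modulus at most $2\cdot2^{-r}$, because $t\le s/2$. The radial form of (5) gives $\mathcal E\le16\sum_{r\ge d}4^{-r}\le22\cdot4^{-d}$. □

## 6 Dimension-Free Recovery from Few Annotators

We now assume that $p$ has at most $k$ atoms. The competing law $q$ remains arbitrary, and the atoms may have very different sizes. The first lemma identifies which moments are needed. The second bounds those moments by $\mathcal E$.

**Lemma 8 (Halving).** *Let $\mu,\nu$ be nonnegative measures on $\{0,1\}^l$, and suppose $\mu$ has fewer than $2^m$ atoms. If $|\mu(H)-\nu(H)|\le\eta$ for every subcube $H$ with at most $m$ fixed coordinates, then $\|\mu-\nu\|_1\le(2l+1)^m\eta$.*

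*Proof.* If $m=0$, then $\mu=0$ and $\nu$ has total mass at most $\eta$. Otherwise, let $y^*$ be a coordinatewise majority of the atoms of $\mu$. Each half-cube $\{y:y_i\ne y_i^*\}$ contains fewer than $2^{m-1}$ atoms. By induction, the restriction of $\mu-\nu$ to it has norm at most $(2l+1)^{m-1}\eta$.

These half-cubes cover every point except $y^*$, so the norm away from $y^*$ is at most $l(2l+1)^{m-1}\eta$. Comparing total masses bounds the discrepancy at $y^*$ by the same quantity plus $\eta$. Add the two bounds. □

Fix $\varnothing\ne A_0\subseteq U\subseteq[s]$ and write $a=|A_0|$. For $b\in\{1,2\}$ and nonempty $V\subseteq U$, define

$$\theta(A)=\frac{|A\cap A_0|}a,\qquad z(A)=\frac{|A\setminus U|}a,\qquad x_V(A)=\frac{|V\setminus A|}{|V|},$$

$$h_b(A)=\theta(A)\int_b^{b+1}e^{-uz(A)}\,du.$$

**Lemma 9 (Local moments).** *For $d\ge0$ and nonempty $V_1,\dots,V_d\subseteq U$, with repetitions allowed,*

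$$\Big\langle h_b\prod_{r=1}^dx_{V_r},\;c\Big\rangle^2\le d!\,e^{3|U|/a}\;\mathcal E\prod_{r=1}^d\frac a{|V_r|}.$$

*Proof.* We have

$$J(A,B)-\mathbf 1\{A=B=\varnothing\}=\int_0^\infty\frac{|A\cap B|}a\,e^{-u|A\cup B|/a}\,du.$$

Define the positive semidefinite kernels $\kappa_1=|U\setminus(A\cup B)|/a$ and $\kappa_2=|(A\cap B)\setminus U|/a$. Then

$$|A\cup B|/a=|U|/a+z(A)+z(B)-\kappa_1-\kappa_2.$$

Projecting incidence vectors onto $\mathbf 1_{A_0}$, and their complements onto $\mathbf 1_V$, gives the semidefinite inequalities

$$\frac{|A\cap B|}a\succeq\theta(A)\theta(B),\qquad\kappa_1\succeq\frac{|V|}a\,x_V(A)x_V(B).$$

Expand the entrywise exponentials of $u\kappa_1$ and $u\kappa_2$. By the Schur product theorem, we may retain only their terms of degree $d$ and $0$, respectively. The quadratic form of the integrand at $c$ is therefore at least

$$e^{-u|U|/a}\,\frac{u^d}{d!}\,\prod_r\frac{|V_r|}a\;\Big\langle\theta e^{-uz}\prod_rx_{V_r},\;c\Big\rangle^2.$$

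Integrate over $[b,b+1]\subseteq[1,3]$ and apply Jensen's inequality. □

**Theorem 10 (Logarithmic Hölder exponent).** *Let $k\ge2$ and $m=1+\lfloor\log_2k\rfloor$. There is a constant $C_k$ such that, for every $s$, every $p$ with at most $k$ atoms, and every $q$,*

$$W(p,q)\le C_k\,\mathcal E(p,q)^{1/m}\le C_k\big(2\delta(p,q)\big)^{1/m}.\tag{12}$$

*Neither bound holds uniformly in $s$ with a larger exponent, even if $q$ also has at most $k$ atoms.*

*Proof.* Throughout, $C$ denotes constants depending only on $k$. Put $\tau=\mathcal E^{1/m}$. Since $\mathcal E\le2$ and $m\ge2$, we have $\sqrt{\mathcal E}\le C\tau$.

*Step 1: localization.* Let $f:\mathcal Y\to[0,1]$ be 1-Lipschitz, and let $A_j$ range over the atoms of $p$. Define

$$\beta_j(A)=\big(2J(A,A_j)-1\big)_+,\qquad f_j=\frac{f\beta_j}{\max(1,\sum_i\beta_i)}.$$

Each $f_j$ takes values in $[0,1]$ and is $C$-Lipschitz. Moreover, $\sum_jf_j\le f$, with equality on the support of $p$. It therefore suffices to prove $\langle f_j,c\rangle\le C\tau$ for each $j$. If $A_j=\varnothing$, this follows from $|c_\varnothing|\le\sqrt{\mathcal E}$.

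Otherwise put $A_0=A_j$ and $a=|A_0|$. Wherever $f_j(A)>0$, we have $\theta(A)>1/2$ and $a/2<|A|<2a$. Hence $f_j$ is also $C$-Lipschitz for the metric $\rho(A,B)=|A\triangle B|/a$.

Partition $[s]$ into at most $2^k$ classes according to membership in the atoms of $p$. Keep each class of size at most $3a$, and keep any $3a$ labels from each larger class. Call the resulting pieces $V_1,\dots,V_L$, ordered so that $\gamma_l=|V_l|/a$ is nonincreasing. Let $U$ be their union. Then:

- $A_0\subseteq U$, $|U|\le Ca$, and every $\gamma_l\le3$;
- each atom of $p$ meets $U$ in a union of pieces;
- an atom not contained in $U$ meets $U$ in at least $3a$ labels.

*Step 2: functions of the trace on $U$.* We claim that if $F:2^U\to\mathbb R$ is bounded by $C$ and is $C$-Lipschitz for $\rho$, then

$$\big|\langle h_b\,F(\cdot\cap U),c\rangle\big|\le C\tau\qquad(b=1,2).\tag{13}$$

Round a set $A$ to a union of pieces by omitting each $V_l$ independently with probability $x_{V_l}(A)$. The expected $\rho$-distance from $A\cap U$ is $2\sum_l\gamma_lx_{V_l}(1-x_{V_l})$. This vanishes on the support of $p$. Lemma 9 with $d=1,2$ therefore gives

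$$\gamma_l\,\mathbb E_q\big[h_bx_{V_l}(1-x_{V_l})\big]=\gamma_l\,\big|\langle h_b(x_{V_l}-x_{V_l}^2),c\rangle\big|\le C\sqrt{\mathcal E}.$$

Let $\mu,\nu$ be the images of the measures $h_bp,h_bq$ under rounding. Regard them as measures on $\{0,1\}^L$, where $y_l=1$ means that $V_l$ is omitted. Up to an error $C\sqrt{\mathcal E}$, the left side of (13) is $|\langle F,\mu-\nu\rangle|$. The measure $\mu$ has at most $k<2^m$ atoms.

Fix $l$ and $P\subseteq[l]$ with $|P|\le m$. Independence of the rounding, Lemma 9, and the ordering of the pieces give

$$\Big|\Big\langle\prod_{i\in P}y_i,\;\mu-\nu\Big\rangle\Big|=\Big|\Big\langle h_b\prod_{i\in P}x_{V_i},\;c\Big\rangle\Big|\le C\sqrt{\mathcal E/\gamma_l^m}.$$

The indicator of a subcube fixing at most $m$ of the first $l$ coordinates is a signed sum of at most $2^m$ such monomials. Let $n_l$ be the $\ell_1$ distance between the marginals of $\mu$ and $\nu$ on those coordinates. Lemma 8 and the trivial bound $n_l\le2$ imply

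$$n_l\le C\min\big\{1,(\tau/\gamma_l)^{m/2}\big\}\le C\tau/\gamma_l.\tag{14}$$

The last step uses $m\ge2$. Now write

$$F(y)=F(0)+\sum_{l=1}^L\big[F(y_1,\dots,y_l,0,\dots,0)-F(y_1,\dots,y_{l-1},0,\dots,0)\big].$$

The $l$th bracket depends only on the first $l$ coordinates and is bounded by $C\gamma_l$. By (14), it contributes at most $C\tau$. The constant term contributes at most $C\sqrt{\mathcal E}$, by Lemma 9 with $d=0$. This proves (13).

*Step 3: labels outside $U$.* For $S\subseteq U$, put

$$F_1(S)=\frac{f_j(S)}{\max(\theta(S),1/2)},\qquad F_2(S)=\min\big\{1,(3-|S|/a)_+\big\}.$$

Both satisfy the hypotheses of Step 2. For a constant $M$, define

$$\phi(A)=h_1(A)F_1(A\cap U)-M\big(h_1(A)-h_2(A)\big)F_2(A\cap U).$$

On the support of $p$ we have $\phi=f_j$. Indeed, $h_1=h_2=\theta$ at an atom contained in $U$, and $F_1$, $F_2$, and $f_j$ all vanish for the other atoms.

We next choose $M$ so that $\phi\le f_j$ everywhere. If $F_1(A\cap U)=0$, then $\phi(A)\le0$. Otherwise $\theta(A)>1/2$ and $F_2(A\cap U)=1$. Since $h_2=e^{-z}h_1$,

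$$\phi(A)=\frac{h_1(A)}{\theta(A)}\Big[f_j(A\cap U)-M\theta(A)\big(1-e^{-z(A)}\big)\Big].$$

The Lipschitz property gives $f_j(A\cap U)-f_j(A)\le\min(1,Cz(A))$. For $M$ sufficiently large in terms of $k$, the bracket is thus at most $f_j(A)$. The prefactor lies in $(0,1]$, so $\phi(A)\le f_j(A)$.

It follows from (13) that $\langle f_j,c\rangle\le\langle\phi,c\rangle\le C\tau$. Together with (1), this proves (12).

*Step 4: sharpness.* Let $s>m$ and $Q_0=[s]\setminus[m]$. Let $p$ and $q$ be uniform on the sets $Q_0\cup T$ with $T\subseteq[m]$ of even and odd size, respectively. Each law has $2^{m-1}\le k$ atoms. Their supports are disjoint, so $W\ge1/s$.

Here $g=Zc$ equals $2^{1-m}$ at $Q_0$ and vanishes elsewhere. The edges at $Q_0$ have total weight $2/\binom sm$. For nonempty $B$, Lemma 1 gives $(Kc)_B=\langle\chi_B,\Delta g\rangle$, and $\chi_B$ changes by at most one across each edge. Hence

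$$\mathcal E/2\le\delta\le2^{2-m}\Big/\binom sm=O_k(s^{-m}).$$

Letting $s\to\infty$ excludes every exponent above $1/m$. □

Taking $s=\lfloor1/\epsilon\rfloor$ in Step 4 gives the last row of the table in Section 1.

## 7 Related Work and Scope

**The Jaccard matrix.** Jousselme et al. (2001) proposed $\sqrt{\mathcal E/2}$ as a distance between bodies of evidence. Bouchard et al. (2013) proved the strict definiteness that makes it a metric. Dewasurendra (2026) and Zhang (2026) gave proofs by min-wise hashing and Möbius inversion, and the former checks positivity of the smallest eigenvalue numerically for $s\le10$. Their argument is the starting point for Lemmas 1 and 2. We are not aware of an earlier decay rate, determinant formula, or sharp stability bound for this matrix. Formula (8) is analogous to the classical asymptotics for Hilbert and Hankel matrices (Widom and Wilf, 1966).

**Voter duality.** The action of $G$ on the functions $\chi_A$ is the standard duality with coalescing random walks (Holley and Liggett, 1975). Our contribution in Section 4 is its connection to Jaccard through (10).

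**Population recovery and sparse laws.** Estimating one probability through an extremal polynomial problem is a standard method in population recovery (Polyanskiy et al., 2017). Theorem 7 follows that approach and takes its square root from (4). Lemma 8 is a quantitative form of the neighborliness of marginal polytopes (Kahle, 2010). Its halving idea also underlies the partial identifiers of Wigderson and Yehudayoff (2016). Those results concern coordinate marginals on a fixed cube. Theorem 10 also has to handle atoms at arbitrary sizes and separations, uniformly in $s$.

**Wasserstein distance and kernels.** Vayer and Gribonval (2023) study when kernel discrepancies control Wasserstein distances on restricted models. For two $k$-atomic laws on an interval, moment comparison has Hölder exponent $1/(2k-1)$ (Wu and Yang, 2020). For Jaccard, the reciprocal exponent grows only logarithmically in $k$.

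All bounds here are worst-case statements about population scores. They do not provide an efficient reconstruction algorithm or bound the number of reports that must be queried. We have not determined the constants in Theorem 7 or optimized $C_k$. The difficulty of recovering the law also does not prevent predicting with small Jaccard regret, which is possible in polynomial surrogate dimension at any fixed accuracy (Zhang, 2026).

## References

Bouchard, M., Jousselme, A.-L., and Doré, P.-E. (2013). A proof for the positive definiteness of the Jaccard index matrix. *International Journal of Approximate Reasoning*, 54(5):615–626.

Broder, A. Z. (1997). On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, pages 21–29.

Brouwer, A. E., Cohen, A. M., and Neumaier, A. (1989). *Distance-Regular Graphs*. Springer.

Buhrman, H., Cleve, R., de Wolf, R., and Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms. In *Foundations of Computer Science*, pages 358–368.

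de Wolf, R. (2008). A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. *Quantum Information and Computation*, 8(10):943–950.

Dewasurendra, P. (2026). Dice is quadratic, Jaccard is exponential: Convex calibration of set similarities. Preprint.

Holley, R. A. and Liggett, T. M. (1975). Ergodic theorems for weakly interacting infinite systems and the voter model. *Annals of Probability*, 3(4):643–663.

Jousselme, A.-L., Grenier, D., and Bossé, É. (2001). A new distance between two bodies of evidence. *Information Fusion*, 2(2):91–101.

Kahle, T. (2010). Neighborliness of marginal polytopes. *Beiträge zur Algebra und Geometrie*, 51(1):45–56.

Kohl, S. A. A., et al. (2018). A probabilistic U-Net for segmentation of ambiguous images. In *Advances in Neural Information Processing Systems*, volume 31.

Kohl, S. A. A., et al. (2019). A hierarchical probabilistic U-Net for modeling multi-scale ambiguities. *arXiv:1905.13077*.

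Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. In *Conference on Learning Theory*.

Vayer, T. and Gribonval, R. (2023). Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *Journal of Machine Learning Research*, 24.

Widom, H. and Wilf, H. (1966). Small eigenvalues of large Hankel matrices. *Proceedings of the American Mathematical Society*, 17:338–344.

Wigderson, A. and Yehudayoff, A. (2016). Population recovery and partial identification. *Machine Learning*, 102:29–56.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48(4):1981–2007.

Zhang, M. (2026). Exponential convex calibration dimension for the multi-label Jaccard measure. *arXiv:2608.13549*.

## A The Asymptotic Constants

Put $R(a,b)=2^{-(a+b-2)}\binom{a+b-2}{a-1}\le1$. When $n=a+b\to\infty$ and $a-b=O(\sqrt n)$, the local de Moivre–Laplace theorem gives

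$$R(a,b)\sim\sqrt{\frac2{\pi n}}\,\exp\Big(-\frac{(a-b)^2}{2n}\Big).\tag{15}$$

Also, $\sqrt s\,R(a,b)$ is uniformly bounded for $a,b\ge s/2$.

**The smallest eigenvalue.** Let $\omega_a=\binom sa4^a5^{-s}$ be the $\mathrm{Bin}(s,4/5)$ probabilities. Then

$$P_s(a,b)=\frac{5^s}4\sqrt{\omega_a\omega_b}\,R(a,b).$$

Substitute $a=4s/5+2x\sqrt s/5$ and $b=4s/5+2y\sqrt s/5$. By (15),

$$\sqrt{4\pi s/5}\;R(a,b)\longrightarrow e^{-(x-y)^2/20}.$$

Represent the matrix $\sqrt{4\pi s/5}\,\sqrt{\omega_a\omega_b}\,R(a,b)$ as an operator on step functions in $L^2(\mathbb R)$. The square roots of the rescaled binomial densities converge in $L^2$ to the square root of the standard normal density, by the local limit theorem and Scheffé's lemma. Entries with $\min(a,b)<s/2$ contribute $O(s)\Pr\{\mathrm{Bin}(s,4/5)<s/2\}=o(1)$ to the squared Hilbert–Schmidt norm. Dominated convergence on the remaining entries gives convergence in Hilbert–Schmidt norm. The limit is unitarily equivalent to

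$$(\mathcal Tf)(x)=\mathbb E\big[e^{-(x-Y)^2/20}f(Y)\big],\qquad Y\sim N(0,1),$$

acting on $L^2$ of the standard normal law.

Take $f(y)=e^{-\alpha y^2}$ and put $t=\alpha+11/20$. Completing the square gives

$$(\mathcal Tf)(x)=(2t)^{-1/2}\exp\Big(-\Big(\frac1{20}-\frac1{400t}\Big)x^2\Big).$$

For $\alpha=(\sqrt{35}-5)/20$, this equals $(\sqrt{35}-5)f(x)$. The operator is compact and self-adjoint with a positive kernel, so a positive eigenfunction belongs to its top eigenvalue. Therefore

$$\lambda_{\max}(P_s)\sim\frac{5^s}4\sqrt{\frac5{4\pi s}}\,\big(\sqrt{35}-5\big)=\frac{5^{s+1}}{4(\sqrt5+\sqrt7)\sqrt{\pi s}},$$

which proves (8).

**The total-variation constant.** Let $a,b$ be independent $\mathrm{Bin}(s,2/3)$ variables, and set $R=0$ if either is zero. Then $\Gamma_s=\frac14\,9^s\,\mathbb E R(a,b)$. In standardized coordinates, (15) becomes

$$\sqrt{2\pi s/3}\;R(a,b)\longrightarrow e^{-(x-y)^2/12}.$$

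The event $\min(a,b)<s/2$ has exponentially small probability, and the left side is bounded outside it. For independent standard normal $X,Y$, we have $\mathbb E e^{-(X-Y)^2/12}=\sqrt3/2$. Hence

$$\Gamma_s\sim\frac{9^s}4\sqrt{\frac3{2\pi s}}\cdot\frac{\sqrt3}2=\frac{3\cdot9^s}{8\sqrt{2\pi s}}.$$

The terms omitted from $\Gamma_s'$ lie in the negligible event, so $\Gamma_s'\sim\Gamma_s$. This proves (9).
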